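# Gradient Restarting with Unit Momentum on Convex Problems: A Logarithmic Rate in the Plane and Failure in Dimension Seven

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal gradient with momentum coefficient one and gradient restarting converges linearly on strongly convex problems. We study it on convex problems that have a minimizer. In the plane, with step size $1/L$, its worst-case error after $N$ steps has exact order $LR^2/\log^2N$, where $R$ is the initial distance to the minimizers. In dimension at most four, the function values always converge to the minimum. In dimension seven, for every step size $s\le1/L$, we construct a convex function with $L$-Lipschitz gradient and an unbounded set of minimizers on which the method never restarts and the values decrease strictly to a limit above the minimum. Dimensions five and six remain open.

## 1 Introduction

The report [1] proposes to run Nesterov's algorithm with momentum coefficient one and to rely on restarts in place of damping. It proves linear convergence under strong convexity, and it finds the method fast and stable in experiments, some of which are not strongly convex. This paper shows how little of the theory survives when strong convexity is dropped.

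The Backgrounds section describes the algorithm, earlier work and two tools. In the planar case analysis, we prove that the worst-case error with step size $1/L$ is $\Theta(LR^2/\log^2N)$ (Theorems 1 and 2). A small accuracy $\epsilon$ can therefore take $\exp(\Theta(\sqrt{LR^2/\epsilon}))$ steps, where Nesterov's algorithm takes $O(\sqrt{LR^2/\epsilon})$. In the low-dimensional case analysis, we prove that the values converge to the minimum in dimension at most four (Theorem 3). In the high-dimensional case analysis, we construct a smooth convex function on $\mathbb R^7$ that the method fails to minimize (Theorem 4). It follows that, even on strongly convex functions of seven variables, the method has no convergence rate in terms of $L$, $R$ and the step size alone.

## 2 Backgrounds

### 2.1 Restarting with unit momentum

Throughout, $f=f_1+f_2$ on $\mathbb R^d$, where $f_1$ is convex with $L$-Lipschitz gradient and $f_2$ is proper, closed and convex. We assume that $f$ attains its minimum $f^*$, and put $R=\operatorname{dist}(x_0,\arg\min f)$. For $0<s\le1/L$, let
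$$G_s(x)=\big(x-\operatorname{prox}_{sf_2}(x-s\nabla f_1(x))\big)/s .$$

**The algorithm** ([1, Algorithm 2]). Set $x_{-1}=y_0=x_0$. For $k=0,1,\dots$:

- If $\langle G_s(y_k),x_k-x_{k-1}\rangle>0$, restart: $y_{k+1}=x_{k+1}=x_k-sG_s(x_k)$.
- Otherwise, set $x_{k+1}=y_k-sG_s(y_k)$ and $y_{k+1}=2x_{k+1}-x_k$.

Three other restart tests are standard. The gradient and function tests of [2] restart when $\langle G_s(y_k),x_{k+1}-x_k\rangle>0$ and when $f$ increases, respectively. The speed test of [3] restarts when $|x_{k+1}-x_k|$ decreases. None of the four tests fires in our examples. The examples therefore also apply to the greedy FISTA of [4] with constant step $1/L$, which combines unit momentum with the gradient test.

### 2.2 Earlier convergence results and counterexamples

When $f_1$ is $\mu$-strongly convex, [1] shows that each step multiplies $f-f^*$ by at most $1-\mu s$. Scagliotti and Colli Franzone [5] give a qualitative convergence result for a related restarted discretization of the undamped flow. For the usual Nesterov momentum, Bao, Chen, Li and Shen [6] prove linear convergence of gradient restarting under strong convexity.

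The closest negative result that we know is due to Bao, Chen, Li and Sun [7]. They construct a strongly convex function in the plane on which Nesterov's algorithm never triggers the gradient test. Their iterates still converge linearly. Our examples show that, with unit momentum and without strong convexity, a missing restart can destroy every polynomial rate, and even convergence of the values. Like [7] and the heavy-ball counterexamples of [8], we prescribe a rotating orbit and then fit a function to it.

### 2.3 Two tools

Replacing $f$ by $sf$, we take $s=1$ in all proofs. Write $v_k=x_k-x_{k-1}$ and $\Delta_k=f(x_k)-f^*$. Every step has the form
$$v_{k+1}=\tilde v_k-g_k,\qquad g_k=G_1(x_k+\tilde v_k),\qquad \tilde v_k\in\{0,v_k\},\qquad\langle g_k,\tilde v_k\rangle\le0. \tag{1}$$

**Lemma 1.** Suppose that $0$ is a minimizer. For $k\ge0$ and $j\ge1$:

(a) $\Delta_{k+1}\le\Delta_k-\frac12|g_k|^2$ and $\Delta_{k+1}+\frac12|v_{k+1}|^2\le\Delta_k+\frac12|\tilde v_k|^2$.

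(b) $\langle g_k,x_k\rangle\ge\Delta_{k+1}+\frac12|g_k|^2$.

(c) $\langle g_k,x_j-x_k\rangle\le\Delta_j-\Delta_{k+1}$.

*Proof.* The proximal gradient inequality [9, Lemma 2.3] gives, for every $z$,
$$f(x_{k+1})\le f(z)+\langle g_k,x_k+\tilde v_k-z\rangle-\tfrac12|g_k|^2 .$$
Take $z=x_k$, $z=0$ and $z=x_j$, and use (1). ∎

The second tool is a form of the smooth convex interpolation theorem of [10].

**Lemma 2.** Let $x_{-1}=x_0,x_1,x_2,\dots$ be a finite or infinite sequence, and put $p_k=v_{k-1}-v_k$ for $k\ge1$. Let $\lambda\ge0$, numbers $h_k$ and a point $x_*$ be given, and put $p_*=0$, $h_*=0$. Suppose that
$$D(k,j):=h_j-h_k-\langle p_k,x_j-x_k\rangle\ge\tfrac\lambda2|p_j-p_k|^2\qquad(j,k\in\{*,1,2,\dots\}), \tag{2}$$
$$\langle p_k,v_{k-1}\rangle<0\qquad(k\ge2). \tag{3}$$
Then there is a convex $f$ with $(1+\lambda)^{-1}$-Lipschitz gradient and $f^*=f(x_*)=0$ on which the algorithm generates the given sequence. None of the four tests fires, $f(x_k)$ decreases strictly, and $f(x_k)\ge h_k-\frac12|p_k|^2$.

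*Proof.* Put $\xi_k=x_k-\lambda p_k$ and
$$H(x)=\sup_k\big[h_k-\tfrac\lambda2|p_k|^2+\langle p_k,x-\xi_k\rangle\big],$$
where the supremum includes $k=*$. Condition (2) says exactly that at $x=\xi_j$ the supremum is attained by $k=j$. Hence $p_j\in\partial H(\xi_j)$.

The Moreau envelope $f(y)=\min_x\big[H(x)+\frac{|x-y|^2}{2(1+\lambda)}\big]$ has the required smoothness, and
$$\nabla f(x_k+p_k)=p_k,\qquad f(x_k+p_k)=h_k+\tfrac12|p_k|^2 .$$
For $k=*$ this identifies the minimum. For $k\ge1$ we have $x_k+p_k=2x_{k-1}-x_{k-2}$, so by (3) and induction the algorithm follows the sequence.

Condition (3) and $v_0=0$ also give $\langle p_k,v_k\rangle<0$ and $|v_k|>|v_{k-1}|$. Lemma 1(a) gives strict decrease, and convexity gives the lower bound on $f(x_k)$. ∎

## 3 Planar Case Analysis

### 3.1 A lower bound

In the first example the iterates pass a minimizer and then move away along a slowly bending arc.

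**Theorem 1.** Let $s=1/L$ and $N\ge3$. There are a convex $f:\mathbb R^2\to\mathbb R$ with $L$-Lipschitz gradient and a starting point with $R>0$ such that no test fires in the first $N$ steps and
$$f(x_N)-f^*\ge\frac{LR^2}{2400\log^2N}.$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and let $\delta=1/(2\log N)\le\frac12$. For a small $\eta>0$ and $2\le k\le N$, define
$$x_0=0,\qquad v_1=1,\qquad v_k=(1+\eta+i\delta/k)v_{k-1},\qquad x_*=x_1+12\delta(1+i),$$
$$h_N=\delta^2/4,\qquad h_k-h_{k-1}=\langle p_k,v_k\rangle .$$
Then (3) holds. We derive (2), with $\lambda=0$, from finitely many strict inequalities. By continuity it suffices to check these at $\eta=0$.

At $\eta=0$, the angles $\varphi_k=\arg v_k$ increase within $[0,\frac12]$, and $1\le|v_k|^2\le1.2$. We have $p_1=-1$. For $k\ge2$, the norms $|p_k|=\delta|v_{k-1}|/k$ decrease, and
$$\langle p_k,v_l\rangle=|p_k||v_l|\sin(\varphi_{k-1}-\varphi_l),\qquad\langle p_k,v_k\rangle=-|p_k|^2 . \tag{4}$$
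So, for $l\ge2$, the number $\langle p_k-p_l,v_l\rangle$ is negative when $k<l$ and positive when $k>l$. For $k=1$ this uses $\langle p_1,v_l\rangle\le-\cos\frac12$. Therefore both
$$D(k,j)=\sum_{l=k+1}^j\langle p_l-p_k,v_l\rangle\quad(j>k),\qquad D(k,j)=\sum_{l=j+1}^k\langle p_k-p_l,v_l\rangle\quad(j<k)$$
are nonnegative.

Next, $D(*,k)=h_k$ and $0<h_k\le\delta^2(\frac14+\frac{1.2}k)$. It remains to show that $\langle p_k,x_k-x_*\rangle>h_k$. For $k=1$ the left side is $12\delta$, which suffices. For $k\ge2$,
$$\langle p_k,x_1-x_*\rangle=12\delta|p_k|(\cos\varphi_{k-1}-\sin\varphi_{k-1})\ge4\delta^2/k .$$
For $2\le l<k$, (4) gives $\langle p_k,v_l\rangle\ge\delta^2(k-1-l)/(2k^2)$. Also $\langle p_k,v_k\rangle\ge-\delta^2/k$. Summing,
$$\langle p_k,x_k-x_*\rangle\ge\delta^2\Big(\frac4k+\frac{(k-2)(k-3)}{4k^2}-\frac1k\Big)\ge\delta^2\Big(\frac14+\frac{1.75}k\Big)>h_k .$$

Lemma 2 now applies for small $\eta>0$. It gives $f(x_N)\ge h_N-\frac12|p_N|^2>\delta^2/6$, while $R\le|x_*|\le10$. ∎

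### 3.2 A matching upper bound

**Theorem 2.** There is an absolute constant $C$ such that, for every problem of Section 2.1 with $d=2$ and every $N\ge2$,
$$f(x_N)-f^*\le\frac{CR^2}{s\log^2N}.$$

*Proof.* After translating and scaling, $0$ is a minimizer and $|x_0|=R=1$. Lemma 1(b) gives $|g_0|\le2$ and $\Delta_1\le\frac12$. It also gives $\Delta_1+\frac12|v_1|^2\le2$, so Lemma 1(a) yields $|v_k|\le2$ and $\sum_{k\ge1}|g_k|^2\le1$.

Put $\epsilon=\Delta_N$. We may assume that $N$ is large and $\epsilon\ge\log^{-2}N$. By Lemma 1(b),
$$\max_{k\le n}|x_k|\ge\epsilon\sqrt n\qquad(1\le n<N). \tag{5}$$
We bound this maximum from above for $n=\lfloor N^{1/10}\rfloor$.

*Step 1: a preferred direction.* Choose $j<N$ with $|x_j|\ge\epsilon\sqrt{N-1}$, and put $a=x_j/|x_j|$. Since $|x_k|\le2k+1$, we have $j>n$. Lemma 1(c) gives
$$\sum_{k<n}\langle g_k,a\rangle_+\le\frac{2n(2n+1)}{\epsilon\sqrt{N-1}}<\sqrt\epsilon . \tag{6}$$

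*Step 2: outward arcs.* Divide the first $n$ steps into epochs, starting a new one whenever $\tilde v_k=0$. Within an epoch, interpolate step $k$ by a continuous path $(x,v)$ in two parts. In the *turn*, $x=x_k$ and $v$ goes linearly from $\tilde v_k$ to $v_{k+1}$. In the *move*, $v=v_{k+1}$ and $x$ goes linearly from $x_k$ to $x_{k+1}$.

By (1), $|v|$ is nondecreasing in each epoch. The quantity $m=\langle x,v\rangle$ starts at $0$, falls by at least $\Delta_{k+1}$ in the turn, and rises by $|v_{k+1}|^2$ in the move. Call a maximal interval with $m>0$ an *outward arc*. If the first such arc of an epoch begins in step $k$, then $|v_{k+1}|^2>\Delta_{k+1}$. Hence $|v|^2\ge\epsilon$ on all outward arcs.

If an arc begins at $x=0$ in step $k$, then $x_{k+1}$ is a positive multiple of $v_{k+1}$. By (1) and Lemma 1(b), the epoch ends at $x_{k+1}$. Such an arc stays in $|x|\le2$, and we discard it.

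On any other arc, consider $J=\det(x,v)$, so that $J^2=|x|^2|v|^2-m^2$. Initially $J^2\ge\epsilon|x|^2>0$. It is constant in moves and nondecreasing in turns. A move ending with $m=m'$ raises $|x|^2$ by at most $2m'$. The next turn, if it lies in the arc, raises $J^2$ by at least $\epsilon m'$. Thus $J^2\ge\epsilon|x|^2/2$ at the start of each move of the arc. Since moves have length at most $2$,
$$|J|\ge\sqrt\epsilon\,|x|/3\qquad\text{whenever }|x|\ge4 .$$

Let $\phi$ and $\vartheta$ be the polar angles of $x$ and $v$, measured from $a$. By (6), $\langle v,a\rangle>-|v|$, so $\vartheta$ stays in $(-\pi,\pi)$. After a reflection, $J>0$ on the arc. Then $\phi$ is nondecreasing, and we may take $0<\vartheta-\phi\le\pi/2$. Since $d\log|x|=(m/J)\,d\phi$, the arc raises $\log\max(|x|,4)$ by at most $3I/\sqrt\epsilon$, where
$$I=\int|v|\cos(\vartheta-\phi)\,d\phi .$$

*Step 3: summing over the arcs.* Let $V$ be the final speed of the epoch. Each of its arcs has $I\le3\pi V$.

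Every arc except possibly the last has $\vartheta-\phi=\pi/2$ at both ends. On such an arc, let $\Theta$ be the oscillation of $\vartheta$. Then $\phi$ increases by at most $\Theta$, and
$$\cos(\vartheta-\phi)\le\pi/2-\vartheta+\phi\le\vartheta_{\rm end}-\vartheta\le\Theta .$$
The oscillation of $\cos\vartheta$ is at least $1-\cos(\Theta/2)\ge\Theta^2/(2\pi^2)$. Writing Var for total variation on the arc, we obtain
$$I\le|v_{\rm end}|\Theta^2\le2\pi^2\big(\operatorname{Var}\langle v,a\rangle+2\operatorname{Var}|v|\big).$$
Hence the arcs of one epoch satisfy $\sum I\le C\big(V+\sum\langle g_k,a\rangle_+\big)$, with the last sum taken over that epoch.

Suppose that an epoch from $x_b$ to $x_{b'}$, with $b\ge1$, contains an outward arc. Step 2 and Lemma 1(a) give $\Delta_{b'}\le V^2\le2(\Delta_b-\Delta_{b'})$. So $\Delta_{b'}\le\frac23\Delta_b$ and $V\le\sqrt{2\Delta_b}$. The final speeds of these epochs therefore have a bounded sum. The first epoch has $V\le2$, so by (6) the sum of $I$ over all arcs is bounded by an absolute constant.

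With (5), this gives $\log(\epsilon\sqrt n/4)\le C/\sqrt\epsilon$. The left side is at least $\frac1{30}\log N$ for large $N$. ∎

## 4 Low-Dimensional Case Analysis

Lemma 1(a) and (b) show that $\Delta_k\to0$ unless $|x_k|\to\infty$. We now show that an escape with a positive limiting error needs at least five dimensions. The argument combines a discrete form of the classical virial identity with a volume comparison.

**Theorem 3.** For every problem of Section 2.1 with $d\le4$, we have $f(x_k)\to f^*$.

*Proof.* Let $0$ be a minimizer, and suppose that $\Delta_k\downarrow\epsilon>0$. By Lemma 1, $v_k$ is bounded, $\sum|g_k|^2<\infty$ and $|x_k|\to\infty$.

*Step 1: restarts stop.* If $\tilde v_k=0$ infinitely often, then Lemma 1(a) gives $v_k\to0$. For large $k$, the numbers $m_k=\langle x_k,v_k\rangle$ then satisfy
$$m_{k+1}=\langle x_k,\tilde v_k\rangle-\langle x_k,g_k\rangle+|v_{k+1}|^2\le\max(m_k,0)-\epsilon/2 .$$
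Eventually $m_k<0$, so $|x_k|$ decreases, which is a contradiction. Hence $v_{k+1}=v_k-g_k$ for all $k\ge t_0$, for some $t_0\ge1$. By (1), $|v_k|$ converges.

*Step 2: removing the escape directions.* Let $a$ be a cluster point of $x_j/|x_j|$. Lemma 1(c) gives $\langle g_k,a\rangle\le0$ for all $k$, so $\sum|\langle g_k,a\rangle|<\infty$ by telescoping.

Let $W\ne0$ be the span of these cluster points. Let $Y_k,u_k,r_k$ be the projections of $x_k,v_k,g_k$ onto $W^\perp$, which we regard as a subspace of $\mathbb R^3$. Then $Y_k=o(k)$, the numbers $q_k=|g_k-r_k|$ are summable, and $|u_k|$ has a limit $U$. Lemma 1 gives
$$\langle r_k,Y_k\rangle\ge\epsilon-Ckq_k,\qquad\langle r_k,Y_j\rangle\le\langle r_k,Y_k\rangle+\Delta_1+C(j+k)q_k . \tag{7}$$

For $t\ge t_0$, let $\mathbb A_t$ denote the average over $t\le k<2t$. Note that $\mathbb A_t[kq_k]\to0$. For uniformly bounded scalars $F_k$, summation by parts gives
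$$\mathbb A_t[(F_k-F_{k+1})Y_k]=\mathbb A_t[F_{k+1}u_{k+1}]+o(1). \tag{8}$$
Taking the coordinates of $u_k$ for $F_k$ yields
$$S:=\mathbb A_t[Y_kr_k^T]=\mathbb A_t[u_ku_k^T]+o(1). \tag{9}$$
The trace of (9), together with (7), shows that $U^2\ge\epsilon$ and $\mathbb A_t|\langle r_k,Y_k\rangle|=O(1)$.

*Step 3: growing convex bodies.* Define the seminorm $\|y\|_t=\mathbb A_t|\langle r_k,y\rangle|$. Using $|z|=2z_+-z$, (7) and $\mathbb A_t[r_k]=O(1/t)$, we get for all $j\ge1$
$$\|Y_j\|_t\le C+C\frac jt\sum_{k\ge t}q_k+C\frac{|Y_j|}t\le A+\eta_t\frac jt,$$
where $A$ is a constant and $\eta_t\to0$. Enlarge them so that $A\ge1$, $|Y_j|\le Aj$ and $\eta_t\ge\sum_{k\ge t}|r_k|^2$. For integers $T\ge1$, put
$$K_T=\{y\in\mathbb R^3:\ |y|\le AT,\ \ \|y\|_t\le A+\eta_tT/t\text{ for all }t\ge t_0\}.$$
These are symmetric convex bodies with $K_T\subset K_{MT}\subset MK_T$ for integers $M\ge1$. The body $K_T$ contains $Y_1,\dots,Y_T$. It also contains the ball of radius $\sqrt T$, since $\|y\|_t\le|y|\sqrt{\eta_t/t}$.

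Thus $\operatorname{vol}K_T\ge T^{3/2}$. For each integer $M\ge2$, there must then be arbitrarily large $t$ with
$$\operatorname{vol}K_{2Mt}\ge M^{5/4}\operatorname{vol}K_{2t}.$$
Choose such a $t=t(M)\ge M$ with $2M\eta_t\le A$. From now on, $M\to\infty$.

Call a sequence of matrices $P=P(M)$ *tame* if $PK_{2Mt}\subset CK_{2t}$ for some $C$ independent of $M$. Sums, products and bounded multiples of tame sequences are tame. By the definition of $K_T$, the sequence
$$S_\gamma=\mathbb A_t[\gamma_kY_kr_k^T]$$
is tame whenever $|\gamma_k|\le1$.

If $P$ is tame and $|\theta|\le1$, then $P+\theta I/M$ maps $K_{2Mt}$ into $(C+1)K_{2t}$. Its determinant is therefore $O(M^{-5/4})$, uniformly in $\theta$. This determinant is a cubic in $\theta$ whose linear coefficient is $((\operatorname{tr}P)^2-\operatorname{tr}P^2)/(2M)$. Hence $(\operatorname{tr}P)^2-\operatorname{tr}P^2\to0$. By polarization,
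$$\operatorname{tr}P\operatorname{tr}P'-\operatorname{tr}(PP')\to0\qquad\text{for all tame }P,P'. \tag{10}$$

*Step 4: the contradiction.* By (9), along a subsequence $S$ converges to a positive semidefinite matrix of trace $U^2$. By (10), this limit is $U^2ww^T$ for a unit vector $w$. Consequently $\mathbb A_t\big||\langle u_k,w\rangle|-U\big|\to0$.

For large $M$, the matrix $S$ has a simple real eigenvalue $\sigma\to U^2$. Its spectral projector is
$$\Pi=\frac{SQ(S)}{\sigma Q(\sigma)},\qquad Q(z)=\frac{\det(zI-S)}{z-\sigma}.$$
Since $Q(z)\to z^2$, the sequence $\Pi$ is tame. We have $\operatorname{tr}\Pi=1$, and we can write $\Pi=bc^T$ with $b,c\to w$.

Fix $0<\delta<\epsilon/(2U)$, and put
$$F(z)=\int_0^z\mathbf 1\big\{\big||\zeta|-U\big|\le\delta\big\}\,d\zeta,\qquad F_k=F(\langle u_k,b\rangle).$$
Then $|F_k|\le2\delta$ and $F_k-F_{k+1}=\gamma_k\langle r_k,b\rangle$ with $\gamma_k\in[0,1]$. Since $r_k\to0$, we can take $\gamma_k=1$ for all but $o(t)$ indices in $[t,2t)$. So (7) gives $\operatorname{tr}S_\gamma\ge\epsilon-o(1)$. On the other hand, (8) gives
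$$\operatorname{tr}(\Pi S_\gamma)=\mathbb A_t[(F_k-F_{k+1})\langle c,Y_k\rangle]\le2\delta U+o(1).$$
This contradicts (10). ∎

## 5 High-Dimensional Case Analysis

The counterexample is a helix in $\mathbb C^3\times\mathbb R$. A small acceleration along the axis keeps the restart tests from firing, while the rotation keeps $f$ away from its minimum. The radius must grow faster than $\sqrt k$, because $\sum|g_k|^2<\infty$. We achieve this by passing the rotation from one complex coordinate to the next in cyclic order. Each coordinate rests for a long time and then resumes on a much larger circle.

Fix $\lambda\ge1$. In this section the constants $c,C>0$ may depend on $\lambda$. Put
$$\Gamma_t=t^{-1}(\log t)^{-2/3},\qquad q_k=k^{-1}(\log k)^{-4/3}.$$
Then $\sum q_k<\infty$ and $q_{k-1}-q_k\asymp\Gamma_k^2$. Choose $k_0\ge3$ such that $1-q_k/q_{k-1}\le1/(2\lambda)$ for $k>k_0$. We number the iterates from $k_0$ instead of $0$.

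### 5.1 Motion along the axis

Set $z_{k_0-1}=z_{k_0}=0$ and $z_k-z_{k-1}=\sum_{l=k_0+1}^kq_l$ for $k>k_0$. These increments lie between two positive constants.

Define $\psi$ on $[z_{k_0+1},\infty)$ by requiring that $\psi'(z_k)=-q_k$, that $\psi'$ is affine between consecutive $z_k$, and that $\psi(\infty)=0$. For $j,k>k_0$, let
$$B(k,j)=\psi(z_j)-\psi(z_k)+q_k(z_j-z_k).$$

**Lemma 3.** We have $\psi(z_k)\asymp(\log k)^{-1/3}$, and
$$\psi(z_k)\ge\lambda q_k^2,\qquad B(k,j)\ge\lambda(q_j-q_k)^2, \tag{11}$$
$$B(k,j)\ge c\,\Gamma_m^2\min(|j-k|,m)^2\qquad\text{for }m=k\text{ and for }m=\min(j,k), \tag{12}$$
$$B(k,j)\ge c\,q_kj\qquad\text{for }j\ge2k. \tag{13}$$

*Proof.* The first claim follows by summing the $q_l$. On $(z_{l-1},z_l)$ we have $\psi''\le1/(2\lambda)$ and $\psi''\asymp\Gamma_l^2$.

The upper bound on $\psi''$ gives $\psi(z_k)=\int_{z_k}^\infty|\psi'|\ge2\lambda\int_{z_k}^\infty|\psi'|\psi''=\lambda q_k^2$. The same computation for $|\psi'+q_k|$ between $z_k$ and $z_j$ completes (11).

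Finally, $B(k,j)=\int_{z_k}^{z_j}(z_j-z)\psi''(z)\,dz$. This is at least $c\sum_{l=k+1}^j(j-l+1)\Gamma_l^2$ if $j>k$, and at least $c\sum_{l=j+1}^k(l-j)\Gamma_l^2$ if $j<k$. These bounds imply (12) and (13). ∎

### 5.2 Passing the rotation between three planes

Choose a smooth $\chi\ge0$, supported in $[0,1.1]$, with $\sum_{n\in\mathbb Z}\chi(x-n)^2=1$. For integers $n$ with $e^{n^3}\ge k_0$, and real $t\ge2$, define
$$\omega_n=e^{-0.6n^3},\qquad a_n(t)=\chi\big((\log t)^{1/3}-n\big),\qquad\kappa(t)=\sum_n\omega_n^2a_n(t)^2 .$$
On the support of $a_n$ we have $\omega_n=t^{-0.6+o(1)}$. Hence $\kappa(t)\le t^{-1.2+o(1)}$ and $|\kappa'(t)|\le t^{-2.2+o(1)}$. Put
$$E(t)=\exp\Big(\frac12\int_t^\infty\kappa\Big),\qquad V_n=Ea_n,\qquad w_n(t)=V_n(t)e^{i\omega_nt}.$$
Then $E\downarrow1$. The standard inequality $\chi'^2\le2\|\chi''\|_\infty\chi$ for nonnegative functions gives, uniformly in $n$,
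$$|V_n'(t)|\le C\Gamma_t\sqrt{V_n(t)},\qquad|V_n''(t)|\le Ct^{-2}. \tag{14}$$
For large $t$ we have $\sum_nV_n^2=E^2$. Differentiating gives the identity for which $E$ was chosen:
$$\sum_n\big(2V_nV_n'+\omega_n^2V_n^2\big)=0 . \tag{15}$$

Let $\mathbf e_0,\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb C^3$, equipped with its real inner product. Define
$$Y_k=\sum_n\omega_n^{-1}w_n(k)\,\mathbf e_{n\bmod3},\qquad P_k=2Y_{k-1}-Y_k-Y_{k-2},\qquad\phi_k=\tfrac12\sum_nV_n(k)^2 .$$
Note that $Y_{k_0-1}=Y_{k_0}=0$.

Call $n$ *active* at $k$ if $V_n$ is nonzero at one of $k-2,k-1,k$. For large $k$, at most two indices are active, and they are consecutive. For an active $n$, drop the subscript and write its contribution to $P_k$ as
$$\omega e^{i\omega k}\big(V(k)+\alpha-i\beta\big)\,\mathbf e_{n\bmod3},\qquad\alpha,\beta\in\mathbb R. \tag{16}$$
Taking real and imaginary parts,
$$\omega^2(V(k)+\alpha)=2V(k-1)\cos\omega-V(k)-V(k-2)\cos2\omega,$$
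$$\omega^2\beta=2\sin\omega\,\big(V(k-1)-V(k-2)\cos\omega\big).$$
Taylor expansion and (14) give
$$|\alpha|\le k^{-0.8+o(1)},\qquad\omega\beta=2V'(k)+\omega^2V(k)+O(k^{-2}). \tag{17}$$
Hence $\rho=|\alpha-i\beta|$ satisfies
$$\rho\le C\Gamma_k\sqrt{V(k)}/\omega+k^{-0.6+o(1)}\le C\Gamma_k/\omega=k^{-0.4+o(1)}. \tag{18}$$
In particular,
$$|P_k|\le k^{-0.6+o(1)},\qquad\langle P_k,Y_k\rangle\to1,\qquad\phi_k\to\tfrac12 . \tag{19}$$

The next lemma bounds the failure of convexity along this curve by a multiple of $B$.

**Lemma 4.** For all $j,k>k_0$,
$$D_Y(k,j):=\phi_j-\phi_k-\langle P_k,Y_j-Y_k\rangle\ge-CB(k,j).$$

*Proof.* Assume $\tau=j-k\ne0$. For $k$ in any fixed finite set, $D_Y\ge-Cj$ and $B\ge cj$. So we may take $k$ large.

Write $D_Y=\sum_nD_n-X$, where $X$ collects the inner products between different indices that share a coordinate. If $n$ is not active at $k$, then $D_n=\frac12|w_n(j)|^2\ge0$. If it is active, put $\ell=|w(j)-w(k)|$. Then (16) gives
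$$D_n=\tfrac12\ell^2-\alpha\big(V(j)\cos\omega\tau-V(k)\big)+\beta V(j)\sin\omega\tau\ \ge\ \tfrac12\ell^2-\rho\ell . \tag{20}$$
We also have $\ell\ge V(k)|\sin\omega\tau|$.

*Case $|\tau|\le k^{0.58}$.* Here $\omega\tau=o(1)$, so the terms $\frac12\ell^2$ sum to at least $k^{-1.2-o(1)}\tau^2$. By (14) and (17), the $\alpha$-terms have size at most $k^{-1.8+o(1)}\tau^2$. Since $\omega\beta=O(1/k)$,
$$\big|\beta V(j)\sin\omega\tau-\omega\beta V(k)\tau\big|\le Ck^{-1}\big(k^{-1}\tau^2+\omega^2|\tau|^3\big)\le k^{-1.62+o(1)}\tau^2 .$$
By (15) and (17), the terms $\omega\beta V(k)\tau$ sum to $O(k^{-2}|\tau|)$. Hence $\sum_nD_n\ge0$.

*Case $|\tau|>k^{0.58}$.* By (12), $B\ge c\Gamma_k^2\min(|\tau|,k)^2\ge k^{-0.84-o(1)}$. Also $D_n\ge-\rho^2/2$ by (20). Each active $n$ falls under one of three cases.

- If $|\tau|\ge1/\omega$, then $\rho^2\le C\Gamma_k^2/\omega^2\le CB$.
- If $V(k)\le k^{-0.1}$, then (18) gives $\rho^2\le k^{-0.9+o(1)}\le CB$.
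- Otherwise $\ell\ge V(k)|\sin\omega\tau|\ge k^{-0.12-o(1)}\ge2\rho$, so $D_n\ge0$.

Hence $\sum_nD_n\ge-CB$.

*The term $X$.* It has at most four nonzero summands. Each is $O(\omega_n/\omega_{n'})$, where $n$ is active at $k$, $V_{n'}(j)\ne0$ and $|n-n'|\ge3$.

If $n'\le n-3$, then $j\le k/2$. By (12), $B\ge cn^{-4}$, while $\omega_n/\omega_{n'}\le e^{-n^2}$.

If $n'\ge n+3$, then $j\ge e^{n'^3}\ge2k$ and $k\le e^{(n+1.1)^3}+2$. By (13),
$$\log\frac{B\,\omega_{n'}}{\omega_n}\ge0.4(n+3)^3+0.6n^3-(n+1.1)^3-O(\log n)=0.3n^2+O(n).$$
In both cases the summand is $O(B)$. ∎

**Lemma 5.** For all $j,k>k_0$,
$$|P_j-P_k|^2\le CB(k,j),\qquad\langle P_k,Y_{k-1}-Y_{k-2}\rangle\le Cq_k .$$

*Proof.* By (14), (16) and (18), $|P_{l+1}-P_l|\le C\Gamma_l$. By (19), $|P_l|\le Cl\Gamma_l$. Both bounds decrease in $l$. With $m=\min(j,k)$ they give $|P_j-P_k|\le C\Gamma_m\min(|j-k|,m)$, and (12) proves the first claim.

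For large $k$ we have $\phi_{k+1}\le\phi_k$. Lemma 4 then gives $\langle P_k,Y_{k+1}-Y_k\rangle\le CB(k,k+1)\le C\Gamma_k^2$. Since
$$Y_{k-1}-Y_{k-2}=Y_{k+1}-Y_k+P_k+P_{k+1},$$
the second inner product is at most $k^{-1.2+o(1)}\le Cq_k$. Enlarging $C$ covers the remaining $k$. ∎

### 5.3 Failure of convergence

**Theorem 4.** Let $d\ge7$, $L>0$ and $0<s\le1/L$. There are a convex $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient that attains its minimum, and a starting point, such that none of the four tests ever fires and $f(x_k)$ decreases strictly to a limit larger than $f^*$.

*Proof.* It suffices to treat $d=7$. We construct $sf$ by Lemma 2, with $\lambda=1/(sL)$. For a small $\epsilon>0$, set
$$x_k=(\epsilon Y_k,z_k),\qquad h_k=\epsilon^2\phi_k+\psi(z_k).$$
This sequence starts at rest at time $k_0$, and $p_k=(\epsilon P_k,-q_k)$. The following three estimates hold for all indices once $\epsilon$ is small enough.

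First, for $k\ge k_0+2$, Lemma 5 gives
$$\langle p_k,v_{k-1}\rangle\le C\epsilon^2q_k-q_k(z_{k-1}-z_{k-2})<0,$$
which is (3).

Second, for $j,k>k_0$, Lemmas 4 and 5 and (11) give
$$D(k,j)=\epsilon^2D_Y(k,j)+B(k,j)\ge\tfrac\lambda2\epsilon^2|P_j-P_k|^2+\tfrac12B(k,j)\ge\tfrac\lambda2|p_j-p_k|^2 .$$

Third, $|P_k|^2\le C\psi(z_k)$ by (19) and Lemma 3. Together with (11), this gives
$$D(*,k)=h_k\ge\psi(z_k)\ge\tfrac\lambda2|p_k|^2 .$$

Fix such an $\epsilon$, and take $x_*=(0,z_*)$. Then
$$D(k,*)-\tfrac\lambda2|p_k|^2=\Big[\epsilon^2\langle P_k,Y_k\rangle-h_k-q_kz_k-\tfrac\lambda2|p_k|^2\Big]+q_kz_* .$$
By (19) and $q_kz_k\to0$, the bracket tends to $\epsilon^2/2$. It is therefore negative for only finitely many $k$, and a large $z_*>0$ makes the whole expression nonnegative for every $k$.

Lemma 2 now applies. The Lipschitz constant it provides is $(1+\lambda)^{-1}<sL$, the minimum is $0$, and
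$$sf(x_k)\ge h_k-\tfrac12|p_k|^2\to\epsilon^2/2>0 .\qquad∎$$

The set of minimizers in Theorem 4 is necessarily unbounded, since otherwise the level sets, and hence the iterates, would be bounded. Requiring a unique minimizer does not restore a rate.

**Corollary 1.** Fix $L>0$ and $0<s\le1/L$. There is a $c>0$ such that, for every $N$, some strongly convex $f:\mathbb R^7\to\mathbb R$ with $L$-Lipschitz gradient and some starting point satisfy
$$f(x_N)-f^*\ge cLR^2>0 .$$

*Proof.* Add $\frac\mu2|x-x_*|^2$ to the function of Theorem 4, whose gradient has Lipschitz constant strictly below $L$. The minimum is unchanged, and $R=|x_0-x_*|$ does not depend on $\mu$. The inequalities (3) are strict, so the first $N$ iterates converge to the original ones as $\mu\downarrow0$. ∎

Here $\mu$ depends on $N$, so the corollary is consistent with the linear rate of [1]. Plain proximal gradient satisfies $f(x_N)-f^*\le R^2/(2sN)$ on all of these problems [9].

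## 6 Conclusion

Strong convexity cannot be removed from the convergence theorem of [1]. Without it, the worst-case error in the plane at step size $1/L$ is $\Theta(LR^2/\log^2N)$. From dimension seven on, the method can fail to minimize a smooth convex function, although every step lowers its value. No fixed smaller step size prevents this failure, and neither does any of the other three standard restart tests.

Two questions remain open. Theorems 3 and 4 show that the first dimension in which convergence can fail is five, six or seven, and we have not determined which. We also do not know whether the planar upper bound holds in dimensions three and four.
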